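\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathit{id}}
\newcommand{\up}{{\uparrow}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\inn}{^{\mathrm{in}}}
\newcommand{\out}{^{\mathrm{out}}}

\begin{document}
\title{Matching in the de Bruijn Algebra Is Decidable at Degree Two
and $\Sigma^1_1$-Complete at Degree Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{definition}
The {\it de Bruijn algebra} has two sorts. Its {\it terms} are the
untyped terms $M ::= n \mid M\,M \mid \lambda M$, with indices
$n \in \N = \{0,1,\dots\}$. Its {\it substitutions} are all the
functions from $\N$ to terms. Its operations are the term constructors
and
\[
\begin{array}{c}
\id(n) = n, \quad \up(n) = n+1, \quad (M \cdot \rho)(0) = M, \quad
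(M \cdot \rho)(n+1) = \rho(n),\\[2pt]
(\rho \circ \tau)(n) = \rho(n)[\tau], \quad n[\rho] = \rho(n),\\[2pt]
(M\,M')[\rho] = M[\rho]\,M'[\rho], \quad
(\lambda M)[\rho] = \lambda (M[0 \cdot (\rho \circ \up)]).
\end{array}
\]
\end{definition}

\begin{definition}
{\it Expressions} are built from term unknowns $X$ and substitution
unknowns $S$:
\[
a ::= X \mid 0 \mid a\,a \mid \lambda a \mid a[s], \qquad
s ::= S \mid \id \mid \up \mid a \cdot s \mid s \circ s .
\]
We write $n$ for $0[\up^n]$, where $\up^0 = \id$. An expression without
unknowns is {\it ground}.

A {\it unification problem} is a finite set of equations between
expressions of the same sort. It is a {\it matching problem} if its
right-hand sides are ground. A {\it solution} is an assignment of
elements of the de Bruijn algebra to the unknowns that satisfies the
equations.

The {\it degree} of a substitution expression is given by
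$\deg S = 1$, $\deg \id = \deg \up = 0$, $\deg (a \cdot s) = \deg s$
and $\deg (s \circ s') = \deg s + \deg s'$. The degree of a matching
problem is the largest degree of a left-hand side of substitution sort,
or $0$ if there is none. Unknowns that occur inside term expressions
are thus not counted.
\end{definition}

\begin{proposition}\label{complete}
Two expressions have the same value under every assignment if and only
if they are equal modulo $\sigma$, the substitution calculus of
\cite{ACCL} with the identity and surjective pairing laws.
\end{proposition}

\begin{proof}
This is the theorem of Sch\"afer, Smolka and Tebbi \cite{SST}.
\end{proof}

\begin{remark}\label{intro}
Dowek, Hardin and Kirchner \cite{DHK} express higher order unification
as unification modulo $\sigma$ together with $\beta$ and $\eta$.
Starting from Goldfarb's theorem \cite{Goldfarb}, Dowek \cite{Dowek}
shows, in the simply typed calculus, that $\sigma$ is enough for
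undecidability. He conjectures that matching modulo $\sigma$ is
decidable. The question is also a practical one. The Autosubst library
uses Proposition \ref{complete} to prove identities of the de Bruijn
algebra, and George and Stark \cite{GS} have added to it a heuristic
tactic for matching.

Proposition \ref{complete} does not extend from identities to
solvability. The ground substitution expressions denote exactly the
substitutions that are eventually of the form $n \mapsto n+k$, with
$k \in \Z$. So a problem is solvable modulo $\sigma$ if and only if it
has a solution made of such substitutions. But the only solution of
\[
S \circ S = \id, \qquad S \circ \up^2 \circ S = \up^2, \qquad 0[S] = 1
\]
exchanges $2n$ and $2n+1$ for every $n$. One may hope that a richer
calculus would capture the missing solutions.

We find the degree at which this hope fails. Matching problems of
degree at most two can be decided, and those that are solvable have a
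solution definable in Presburger arithmetic. At degree three,
solvability is $\Sigma^1_1$-complete. Without the bound on the degree,
it is $\Sigma^1_1$-complete for a single unknown and fixed left-hand
sides. The lower bounds use neither application nor abstraction. We
prove them first, and collect the results in Theorem \ref{main}.
\end{remark}

\begin{definition}
A {\it shift problem} is a matching problem whose equations have the
form $w = \up^k$ or $i[S] = j$, where $w$ is a composition of unknowns
and of copies of $\up$.

We write $t$ for the function $n \mapsto n+1$, on $\N$ or on $\Z$.
Juxtaposition denotes the usual composition of functions. Thus, if $S$
and $S'$ have values $f, g : \N \to \N$, then $S \circ \up \circ S'$
has value $gtf$.
\end{definition}

\begin{proposition}\label{indices}
In a solution of a shift problem, replace by $0$ every value $S(n)$
that is not an index. The result is still a solution.
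\end{proposition}

\begin{proof}
If $M[\rho]$ is an index, so is $M$. Hence, when $w(n)$ is an index,
all the values met while computing it are indices.
\end{proof}

\begin{definition}
Given $R \subseteq \N^2$, a {\it chain from $k$} is a function
$\alpha : \N \to \N$ such that $\alpha(0) = k$ and
$R(\alpha(n),\alpha(n+1))$ for all $n$. A set of conditions
{\it represents} $k$ if each of its solutions computes a chain from
$k$, and each chain from $k$ computes one of its solutions, in the
sense of Turing reducibility.
\end{definition}

\begin{proposition}\label{chains}
There is a decidable relation $R$ such that
\begin{itemize}
\item the existence of a chain from $k$ is a $\Sigma^1_1$-complete
property of $k$,
\item the existence of a computable chain from $k$ is a
$\Sigma^0_3$-complete property of $k$,
\item for some $k$ there is a chain from $k$, but no hyperarithmetical
one.
\end{itemize}
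\end{proposition}

\begin{proof}
List effectively the primitive recursive trees $T_0, T_1, \dots$ of
finite sequences of natural numbers. Let $R$ relate the code of $(e,u)$
to that of $(e,v)$ when $v \in T_e$ extends $u$ by one element. The
chains from the code of $(e,\varepsilon)$ correspond to the infinite
branches of $T_e$. The first and third claims are then Kleene's
theorems on such trees \cite[Chapter 16]{Rogers}. For the second, the
total extensions of a partial computable function are the branches of a
primitive recursive tree, obtained effectively, and the existence of a
computable total extension is $\Sigma^0_3$-complete
\cite[Chapter IV]{Soare}.
\end{proof}

We fix this relation $R$.

\begin{definition}
A {\it functional system} in unknowns $g_1, \dots, g_r : \N \to \N$
consists of finitely many equations $u = v$ between words in
$g_1, \dots, g_r, t$, and finitely many {\it initial conditions}
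$g_i(0) = j$.
\end{definition}

\begin{proposition}\label{system}
There is a functional system $\mathcal{E}$ with the following property.
Let $\mathcal{E}_k$ be $\mathcal{E}$ with the additional condition
$g_1(0) = 2^k - 1$. Every solution of $\mathcal{E}_k$ computes a chain
from $k$. Every chain from $k$ computes a solution of $\mathcal{E}_k$
made of injections, as well as their ranges.
\end{proposition}

\begin{proof}
We use the bijection $\pair{x}{y} = 2^y(2x+1) - 1$ from $\N^2$ to $\N$.
The equations $E(0) = 0$ and $Et = ttE$ define
$E(x) = 2x = \pair{x}{0}$. Write $D$ for $tE$, so that
$D\pair{x}{y} = \pair{x}{y+1}$. By induction on $x$ and $y$, the
equations on each of the following lines define the function on their
right.
\[
\begin{array}{l@{\qquad}l}
UE = Et,\ UD = DU & U\pair{x}{y} = \pair{x+1}{y}\\
C(0) = 0,\ CD = UC,\ CU = DC & C\pair{x}{y} = \pair{y}{x}\\
L(0) = 0,\ LD = DL,\ LU = UDL & L\pair{x}{y} = \pair{x}{y+x}\\
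W(0) = 0,\ WD = DW,\ WU = UDLLW & W\pair{x}{y} = \pair{x}{y+x^2}
\end{array}
\]
Add two unknowns $F$ and $Q$, with $QE = EF$, $QD = DQ$ and $LQ = QW$.
The first two equations say that $Q\pair{x}{y} = \pair{F(x)}{y}$. The
third then says that $F(x) = x^2$.

For $\alpha : \N \to \N$, let
$V_\alpha\pair{x}{y} = \pair{x}{y+\alpha(x)}$. These are exactly the
functions that commute with $D$ and $L$. Indeed, if $V$ commutes with
both and $V\pair{x}{0} = \pair{x'}{y'}$, then
\[
\pair{x'}{y'+x'} = LV\pair{x}{0} = VD^x\pair{x}{0} = \pair{x'}{y'+x},
\]
so $x' = x$ and $V\pair{x}{y} = \pair{x}{y+y'}$. We may therefore use
unknowns that range over the functions $V_\alpha$. Each of the following
relations, required for all $x$, is equivalent to the equation on its
right.
\[
\begin{array}{l@{\qquad\qquad}l}
\alpha(x) = 1 & V_\alpha = D\\
\gamma(x) = \alpha(x) + \beta(x) & V_\gamma = V_\alpha V_\beta\\
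\beta(x) = \alpha(x)^2 & V_\beta E = CQCV_\alpha E\\
\beta(x) = \alpha(x+1) & UV_\beta = V_\alpha U
\end{array}
\]

By the theorem of Davis, Putnam, Robinson and Matiyasevich
\cite{Matiyasevich}, $R$ is the projection of the set of solutions in
$\N$ of a polynomial equation. Since $z = xy$ is equivalent to
$(x+y)^2 = x^2+y^2+z+z$, this equation can be replaced by a system of
equations $z = 1$, $z = x+y$ and $z = x^2$. Take one sequence for each
variable of this system, with $\alpha$ and $\beta$ for the two arguments
of $R$. Impose the system at every position, and impose
$\beta(x) = \alpha(x+1)$. This gives $\mathcal{E}$, with
$g_1 = V_\alpha$.

We have $g_1(0) = 2^{\alpha(0)} - 1$, so in a solution of
$\mathcal{E}_k$ the sequence $\alpha$ is a chain from $k$. Conversely,
given a chain, the other sequences are computed by searching for
witnesses. All the functions above are injective. Their ranges are
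computable from them, because $C$ is onto and each of the others is
pointwise at least the identity.
\end{proof}

\begin{remark}
Apart from injectivity, Proposition \ref{system} is classical in
substance. Functional equations define the hyperarithmetical functions
\cite{GMR}, even with functions of one variable \cite{Robinson}.
Analytical completeness results for equations between streams are in
\cite{EHBR}. What remains to be done is to make the right-hand sides
ground, and then to keep only one unknown. For both purposes we replace
injections by permutations, which can be moved from one side of an
equation to the other.
\end{remark}

\begin{definition}
A {\it frame} consists of a set $\Omega$, a subset $A$ identified with
$\N$, a permutation $\nu$ of $\Omega$ that extends the successor
function of $A$, and a permutation $\zeta$ of $\Omega$ whose set of
fixed points is $A$.

The {\it tests} are the following group words in
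$G_1, \dots, G_r, \nu, \zeta$. For each unknown $g_i$ of $\mathcal{E}$,
take $G_i^{-1} \zeta G_i$. For each equation $u = v$ of $\mathcal{E}$,
take $\bar v^{-1} \bar u$, where the bar replaces $g_i$ by $G_i$ and $t$
by $\nu$.
\end{definition}

\begin{proposition}\label{tests}
In a frame, let $G_1, \dots, G_r$ be permutations of $\Omega$. All the
tests fix $A$ pointwise if and only if the $G_i$ map $A$ into $A$ and
their restrictions satisfy the equations $u = v$ of $\mathcal{E}$.
\end{proposition}

\begin{proof}
The test $G_i^{-1} \zeta G_i$ fixes $x$ if and only if $G_i(x) \in A$.
The test $\bar v^{-1} \bar u$ fixes $x$ if and only if
$\bar u(x) = \bar v(x)$.
\end{proof}

\begin{proposition}\label{three}
From $k$ one can compute a matching problem of degree three that
represents $k$, and whose equations all have the form $w = \up^j$, with
$w$ a composition of unknowns and of copies of $\up$.
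\end{proposition}

\begin{proof}
By Proposition \ref{indices}, we may let the unknowns range over
functions from $\N$ to $\N$. The equations $GG' = \id$ and $G'G = \id$
make $G$ a permutation and give a name to its inverse. For permutations,
$G = G_1G_2$ is written $G^{-1}G_1G_2 = \id$, which has degree three. So
any group word in permutation unknowns may be counted as a single
unknown. Below, all the unknowns except $I, J, I', J'$ are permutations.

We build a frame with $\Omega = \N$, in which $A$ is the set of even
numbers and $n$ is identified with $2n$. First impose
\[
\kappa\kappa = \id, \quad \kappa t^2 \kappa = t^2, \quad JI = \id,
\quad J \kappa I = t.
\]
By the first two equations, $\kappa$ commutes with $t^2$. Hence it
permutes $\{0,1\}$, the complement of the range of $t^2$, and is
determined by its action there. By the last two, $\kappa \neq \id$. So
$\kappa$ exchanges $2n$ and $2n+1$ for all $n$. The four equations do
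hold for this $\kappa$, with $I(n) = 2n$, $J(2n) = n$ and
$J(2n+1) = n+1$.

The function $t\kappa$ sends $2n$ to $2n+2$ and fixes the odd numbers.
Only $0$ is outside its range. Therefore a permutation $h$ commutes with
$t\kappa$ if and only if it fixes $A$ pointwise, and this property is
expressed by
\begin{equation}\label{fix}
h\,t\,(\kappa h^{-1} \kappa) = t.
\end{equation}
Next impose (\ref{fix}) for $h = \zeta$, together with
\[
\zeta t^4 \zeta^{-1} = t^4, \quad J'I' = \id, \quad J' \zeta I' = t,
\quad (\nu\kappa)\,t\,\kappa = t.
\]
As for $\kappa$, the equations on $\zeta$ say that it fixes $A$ and
exchanges $4n+1$ and $4n+3$. They hold with $I'(n) = 4n+1$,
$J'(4n+1) = n$, $J'(4n+3) = n+1$ and $J'(2n) = 0$. The equation on $\nu$
says that $\nu\kappa t = t\kappa$, that is, $\nu(2n) = 2n+2$,
$\nu(2n+3) = 2n+1$ and consequently $\nu(1) = 0$. We have a frame.

Impose (\ref{fix}) for each test $h$. Finally, an initial condition
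$g_i(0) = j$ of $\mathcal{E}_k$ says that $h = \nu^{-j} G_i$ fixes $0$.
This holds if and only if $h t h' = t$ for some permutation $h'$, and we
add this equation with a new unknown $h'$.

By Proposition \ref{tests}, a solution of the resulting problem
restricts to a solution of $\mathcal{E}_k$. Conversely, given a chain
from $k$, take the injections $g_i : A \to A$ of Proposition
\ref{system}. Extend each of them to a permutation $G_i$ by mapping the
odd numbers increasingly onto $\N \setminus g_i(A)$. This gives a
solution computable from the chain.
\end{proof}

\begin{definition}
Let $q \geq 2$. We write $H_q$ for the group of permutations $\pi$ of
$\Z$ such that $\pi(n+1) = \pi(n)+1$ for all sufficiently negative $n$,
and $\pi(n+q) = \pi(n)+q$ for all sufficiently large $n$. We write
$\kappa_q$ for the element of $H_q$ that exchanges $qn$ and $qn+1$ for
each $n \geq 0$ and fixes the other integers.
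\end{definition}

\begin{proposition}\label{group}
The group $H_q$ is generated by $t$ and $\kappa_q$.
\end{proposition}

\begin{proof}
Each $\pi \in H_q$ agrees on the large integers with a unique map
$\tilde\pi$ that commutes with $t^q$. This map is injective, so it
permutes the classes modulo $q$ and is a permutation. We get a
homomorphism from $H_q$ to the centralizer $\Z^q \rtimes \mathfrak{S}_q$
of $t^q$. The elements $t^i \tilde\kappa_q t^{-i}$, for
$0 \leq i \leq q-2$, generate $\mathfrak{S}_q$, and $t$ is the product
of an element of $\mathfrak{S}_q$ and of a basis vector of $\Z^q$. Hence
$t$ and $\tilde\kappa_q$ generate the centralizer.

An element of the kernel fixes the large integers and translates the
very negative ones by some $j$. For large $n$ it maps $[-n,n]$ onto
$[-n+j,n]$, so $j = 0$ and its support is finite. It is then a product
of conjugates, by powers of $t$, of the transposition
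$(0~1) = \kappa_q t^q \kappa_q t^{-q}$.
\end{proof}

\begin{proposition}\label{involution}
There are a number $q$, three words $W_1, W_2, W_3$ in
$\iota, t, t^{-1}$, three integers $n_1, n_2, n_3 \geq -1$ and a finite
set of conditions $\iota(i) = j$, with $i, j \in \N$, such that for
every $k$ the following requirements represent $k$:
\begin{itemize}
\item $\iota$ is an involution of $\Z$ that fixes the negative integers,
\item $W_l(n) = n$ for all $n \geq n_l$, for $l = 1,2,3$,
\item $\iota$ satisfies the given conditions, and
$\iota(q+2) = 2^k q + 3$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $h_0, \dots, h_{\ell-1}$ be the tests, so that $\ell \geq 2$. Put
$p = 2r+2$ and $q = \ell(p+3)$. For $n \in \N$ and $0 \leq i < q$, write
$(n,i)$ for the integer $qn+i$. The points $(n,i)$ with a given $i$ form
{\it track} $i$. Let $\Omega$ be the union of the tracks
$0, \dots, p+1$. Let $A = \{(n,0) \mid n \geq 1\}$, where $n \in \N$ is
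identified with $(n+1,0)$.

We use the following elements of $H_q$. Each fixes the points that are
not mentioned.
\begin{itemize}
\item $\nu$ sends $(n,0)$ to $(n+1,0)$, $(n+1,1)$ to $(n,1)$, and
$(0,1)$ to $(0,0)$.
\item $\zeta$ permutes $(0,0), \dots, (0,p+1)$ cyclically, and likewise
$(n,1), \dots, (n,p+1)$ for each $n \geq 1$.
\item $\xi_i$, for $1 \leq i \leq p+2$, exchanges $(n,0)$ and $(n,i)$
for each $n \geq 1$.
\item $\eta$ sends each integer outside $\Omega$ to the next integer
outside $\Omega$.
\end{itemize}
The restrictions of $\nu$ and $\zeta$ make $\Omega$ a frame.

Put $\iota' = t^{-p} \iota t^p$ and $\gamma = (\iota\iota')^2$. By
Proposition \ref{group}, each permutation in the list is a word in
$\kappa_q, t, t^{-1}$. Replace $\kappa_q$ by $\gamma$ in these words.
They become words in $\iota, t, t^{-1}$, which have the listed values
whenever $\gamma = \kappa_q$. With this reading, put
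$G_i = \xi_{2i+1} \iota \xi_{2i}$ and $\xi = \xi_{p+2}$, and define
\[
\begin{array}{l@{\qquad}l}
W_1 = \gamma^{-1} t^q \gamma t^{-q}, & n_1 = 2,\\[2pt]
W_2 = \eta^{-1} \iota \eta \iota, & n_2 = -1,\\[2pt]
W_3 = \prod_{j<\ell} t^{j(p+3)}\,(h_j^{-1} \xi h_j \xi)\,t^{-j(p+3)},
& n_3 = 0.
\end{array}
\]
Words are inverted using $\iota^{-1} = \iota$.

To injections $g_1, \dots, g_r$ we associate the {\it standard}
involution. It exchanges
\begin{itemize}
\item $(2n,0)$ and $(2n,1)$,
\item $(2n,i)$ and $(2n+1,i)$, for $i \in \{p,p+1\}$,
\item $(n+1,2i)$ and $(g_i(n)+1,2i+1)$, for $1 \leq i \leq r$,
\end{itemize}
for all $n \in \N$, and fixes the other integers. Its values at $(0,i)$
for $i \leq p+1$, and at $(1,i)$ for $i \in \{0,1,p,p+1\}$, do not
depend on the $g_i$. Our finite set of conditions prescribes these
values. It also prescribes $\iota(1,2i) = (j+1,2i+1)$ for each initial
condition $g_i(0) = j$ of $\mathcal{E}$. The requirement
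$\iota(q+2) = 2^k q+3$ is the same translation of $g_1(0) = 2^k-1$.

\smallskip
{\it From a chain to an involution.} Take the injections of Proposition
\ref{system} and their standard involution $\iota$, which is computable
from the chain. The supports of $\iota$ and $\iota'$ lie in $\Omega$ and
$\Omega - p$. Since $q > 2p+1$, the intersection of these two sets is
the union of the tracks $0$ and $1$, and both involutions preserve it.
Outside it they have disjoint supports, so $\gamma$ is the identity
there. Inside it, $\iota$ exchanges $(n,0)$ and $(n,1)$ for even $n$,
and $\iota'\iota\iota'$ does so for odd $n$. Thus $\gamma = \kappa_q$.

It follows that $W_1(n) = n$ for $n \geq 2$. The supports of $\iota$ and
$\eta$ are disjoint, so $W_2 = \id$. Each $G_i$ is supported in $\Omega$
and extends $g_i$. By Proposition \ref{tests}, each $h_j$ fixes $A$
pointwise, so its support is disjoint from that of $\xi$. Hence
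$W_3 = \id$. The prescribed values are correct by construction.

\smallskip
{\it From an involution to a chain.} Let $\iota$ satisfy the
requirements. By the prescribed values, $\iota'$ preserves the set of
negative integers. As $\iota$ fixes them, so does $\gamma$. For
$i \in \{0,1\}$, applying $\iota', \iota, \iota', \iota$ in turn to
$(0,i)$ gives $(1,i)$, $(1,i)$, $(0,i)$ and $(0,1-i)$. So $\gamma$ and
$\kappa_q$ agree at all $n \leq 1$. The requirement on $W_1$ gives
$\gamma(n) = \gamma(n-q)+q$ for $n \geq 2$, and $\kappa_q$ satisfies the
same recurrence. Hence $\gamma = \kappa_q$, and the words for
$\nu, \zeta, \xi_i, \eta$ have their listed values.

By the requirement on $W_2$, if $\iota$ fixes some $n \geq -1$, then it
fixes $\eta(n)$. Starting from $-1$, we see that $\iota$ is supported in
$\Omega$. The same is then true of the $G_i$ and of the tests. The
factor of index $j$ in $W_3$ is therefore supported in the tracks
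$j(p+3), \dots, j(p+3)+p+2$. These sets are disjoint and lie in $\N$, so
the requirement on $W_3$ makes each factor trivial. Thus $h_j$ commutes
with $\xi$. It fixes track $p+2$ pointwise, and hence also $A$. By
Proposition \ref{tests} and the prescribed values, the $G_i$ restrict to
a solution of $\mathcal{E}_k$, which computes a chain from $k$.
\end{proof}

\begin{remark}
Extracting a permutation as the commutator of two translates whose
supports barely overlap is the device of the two-generator embedding
theorems \cite{NN,Galvin}. Here one generator has to be the shift, and
the equations themselves have to force the layout of the tracks.
\end{remark}

\begin{proposition}\label{one}
There are a shift problem $\mathcal{P}_0$ with one unknown $S$ and four
equations of substitution sort, an index $i_0$ and a computable function
$\mu$ such that $\mathcal{P}_0 \cup \{i_0[S] = \mu(k)\}$ represents $k$,
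for every $k$.
\end{proposition}

\begin{proof}
By Proposition \ref{indices}, we may let $S$ range over functions
$f : \N \to \N$. The first equation is $ftft = \id$. It says that $ft$
is an involution, and it implies that $ftf$ sends $x+1$ to $x$. So both
an involution and a predecessor are words in $f$ and $t$.

Let $K$ exceed by two the greatest length of $W_1, W_2, W_3$. Impose
$f(x+1) = x$ for $x < K$. The formula
\[
f(K+n+1) = K + \iota(n) \qquad (n \geq -K)
\]
then gives a bijection between the functions $f$ satisfying the
equations so far, the value $f(0)$ being ignored, and the involutions
$\iota$ of $\Z$ that fix the negative integers. It turns each condition
$\iota(i) = j$ into an equation $(K+i+1)[S] = K+j$. In particular, we
take $i_0 = K+q+3$ and $\mu(k) = K + 2^k q + 3$.

Let $w_l$ be $W_l$ with $\iota$ replaced by $ft$ and $t^{-1}$ by $ftf$.
When $W_l$ is evaluated at $n \geq -1$, all the intermediate values
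exceed $-K$, because $\iota$ fixes the negative integers and preserves
$\N$. Hence $w_l(K+n) = K+W_l(n)$ for $n \geq -1$. The requirement on
$W_l$ thus becomes $w_l t^{K+n_l} = t^{K+n_l}$. These are the other
three equations, and Proposition \ref{involution} applies.
\end{proof}

We now turn to degree two. From here on, matching problems may contain
all the operations and both sorts of unknowns.

\begin{definition}
The {\it size} of a term is its number of nodes, an index counting for
one. A {\it cell} is either a term unknown or a pair $(S,i)$ with
$i \in \N$, and $i$ is then its {\it argument}. An assignment gives a
term as value to each cell.
\end{definition}

\begin{proposition}\label{cells}
From $m$ and an expression $a$, or $s$, one can compute a number $N$
with the following property. Suppose that under an assignment $\theta$
the value of $a$, or of $s$ at some index, has size at most $m$. Then
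there are at most $N$ cells, with values of size at most $m$, such that
every assignment agreeing with $\theta$ on them gives the same value.
\end{proposition}

\begin{proof}
We use induction on the expression. Take $N = 1$ for an unknown and
$N = 0$ for a constant. For $\lambda a$, $a\,a'$ and $a \cdot s$, add
the bounds of the immediate subexpressions. The term $M[\rho]$ depends
only on $M$ and on the terms $\rho(j)$ with $j$ free in $M$. If it has
size at most $m$, then so do all these terms, and there are at most $m$
such $j$. So we can take $N(a[s]) = N(a) + mN(s)$ and
$N(s \circ s') = N(s) + mN(s')$.
\end{proof}

\begin{definition}
Fix a matching problem $\mathcal{P}$ of degree at most two. Let $c$ be
its number of symbols, with abbreviations expanded. Let $m \geq 1$ bound
the sizes of the terms denoted by its right-hand sides, including all
the values of those of substitution sort.

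An integer is {\it bounded} if its absolute value has a bound computable
from $\mathcal{P}$ alone. A set is {\it small} if its cardinality is
bounded; its elements may be arbitrarily large. {\it Almost all} means
all outside a small set. Given an assignment, we view a substitution
unknown as a partial function from $\N$ to $\N$, defined where its value
is an index.
\end{definition}

\begin{proposition}\label{tails}
Let $\theta$ be a solution of $\mathcal{P}$. There are a small set
$B \subseteq \N$, a small set of {\em frozen} cells with values of size
at most $m$, and a small set of conditions of the forms
\begin{align}
&f(x) = x+d &&\text{for all } x \in \N \setminus B, \label{lin}\\
&f(x) \geq c \ \text{ and } \ g(f(x)+b) = x+d
  &&\text{for all } x \in \N \setminus B, \label{quad}
\end{align}
where $f, g$ are unknowns, $|b| \leq c$ and $d$ is bounded, with the
following properties. The assignment $\theta$ satisfies the conditions.
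Every assignment that satisfies them, and agrees with $\theta$ on the
frozen cells, is a solution of $\mathcal{P}$.
\end{proposition}

\begin{proof}
Define a partial function $\tr(s)$ by $\tr(S) = S$, $\tr(\id) = \id$,
$\tr(\up) = t$, $\tr(a \cdot s) = \tr(s)\,t^{-1}$ and
$\tr(s \circ s') = \tr(s')\,\tr(s)$, where $t^{-1}$ is undefined at $0$.
Wherever $\tr(s)$ is defined, it agrees with $s$.

Call an index {\it exceptional} for $s$ if it is $s(n)$ for some $n$ at
which $\tr(s)$ is undefined. There are at most as many exceptional
indices as symbols $\cdot$ in $s$. Indeed, unknowns and constants have
none, and $a \cdot s$ has at most one more than $s$. An exceptional
index of $s \circ s'$ is either exceptional for $s'$, or equal to
$s'(j)$ with $j$ exceptional for $s$.

Let $s = s'$ be an equation of $\mathcal{P}$. Since $s'$ is ground,
there is a bounded $k$ with $s'(n) = n+k$ for $n \geq c$. These values
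are distinct, so $\tr(s)(n) = n+k$ for almost all $n$. According to the
degree of $s$, the function $\tr(s)$ is $Y_0$, $Y_1 f Y_0$ or
$Y_2 g Y_1 f Y_0$. Each $Y_i$ is independent of the assignment. It is a
translation by at most $c$ in either direction, defined at least on
$[c,\infty)$.

In degree zero we need no condition. Otherwise, putting $x = Y_0(n)$
gives the equality in (\ref{lin}) or (\ref{quad}) for almost all $x$.
The latter equality makes $f$ injective where it holds, so $f(x) \geq c$
for almost all $x$. Let $B$ contain the exceptions for all the
equations. Let it also contain a bounded initial segment, so that
$x \notin B$ implies $x = Y_0(n)$ for some $n \geq c$, and $x+d \geq c$.

Under any assignment, the conditions now imply $s(n) = s'(n)$ outside a
small set of $n$ that depends only on $\mathcal{P}$ and $B$. Apply
Proposition \ref{cells} to these remaining instances and to the term
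equations, and freeze the cells obtained.
\end{proof}

\begin{definition}
A partial function $f$ is {\it regular} if there are bounded integers
$u \geq 1$ and $v$ such that, for almost all $x$, both $f(x)$ and
$f(x+u)$ are defined and $f(x+u) = f(x)+v$.
\end{definition}

\begin{proposition}\label{regular}
If $\mathcal{P}$ has a solution, it has one in which every cell has a
value of size at most $m$ and every substitution unknown is regular.
\end{proposition}

\begin{proof}
Apply Proposition \ref{tails}. Give the value $0$ to every unfrozen cell
whose value is not an index. The conditions still hold, and all sizes
are now at most $m$. In (\ref{quad}), call $f$ {\it inner} and $g$
{\it outer}, and join them by an edge. We treat each connected class of
unknowns separately, preserving the conditions and the frozen cells.

\smallskip
{\it Case 1. The class has no condition (\ref{lin}), and none of its
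unknowns is both inner and outer.} Let $f_0, \dots, f_{e-1}$ be its
unknowns that are not outer. For each frozen cell $(f_i,x)$ with
$x \notin B$, freeze also the cells $(g,f_i(x)+b)$ used by the
conditions at $x$. Let $L = 2c+1$, and let $K$ exceed the arguments of
all the frozen cells. On the unfrozen cells, put
\[
f_i(x) = K + L(ex+i) + c.
\]
Every $y \geq K$ is uniquely of the form $K + L(ex+i) + c + b$, with
$x \in \N$, $0 \leq i < e$ and $|b| \leq c$. For an outer unknown $g$,
put $g(y) = \max(0,x+d)$. Here $d$ comes from a condition (\ref{quad})
on $f_i$, $g$ and $b$, and $d = 0$ if there is none. This $d$ is unique,
since the conditions have a common solution. On the unfrozen cells with
$y < K$, put $g(y) = \lfloor y/(Le) \rfloor$.

The conditions hold. Moreover $f_i(x+1) = f_i(x)+Le$ for almost all $x$,
and $g(y+Le) = g(y)+1$ for almost all $y$.

\smallskip
In the remaining cases, every function of the class is {\it almost
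bijective}: it restricts to a bijection between two subsets of $\N$ with
small complements. This is clear for a function subject to (\ref{lin}).
It also holds for a function that is both inner and outer, since it is
injective on $\N \setminus B$ and its range has a small complement. It
passes along a condition (\ref{quad}) from $f$ to $g$, because $g$ maps
$f(\N \setminus B)+b$ bijectively onto $(\N \setminus B)+d$. It passes
from $g$ to $f$, because the injection $x \mapsto f(x)+b$ lands for
almost all $x$ in the domain of the bijective restriction of $g$, and
then $f(x)+b = g^{-1}(x+d)$. Consequently, apart from a small set of
pairs $(x,y)$, each condition (\ref{quad}) gives
\begin{equation}\label{graph}
f(x) = y \iff g(y+b) = x+d.
\end{equation}

Form a weighted graph with two vertices $f\inn$ and $f\out$ for each
unknown $f$ of the class. Each condition (\ref{quad}) gives an arc from
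$f\out$ to $g\inn$ of weight $b$, and an arc from $f\inn$ to $g\out$ of
weight $d$. Arcs may be followed backwards, with the opposite weight.
Exchanging ``in'' and ``out'' turns a walk into its {\it mirror} walk.
From any vertex one can reach a vertex of any unknown of the class.

\smallskip
{\it Case 2. The class has a condition (\ref{lin}).} By (\ref{graph}),
each of its functions agrees almost everywhere with a translation, and
is already regular.

\smallskip
{\it Case 3. Some closed walk has nonzero weight.} Then each unknown $g$
has, at one of its vertices, a closed walk of bounded length and nonzero
weight. Apply (\ref{graph}) along it. Up to a small set, the graph of
$g$ is invariant under the translation by a bounded nonzero vector
$(u,v)$, whose coordinates are the weights of the walk and of its
mirror. Since $g$ is a function, $u \neq 0$, and we may assume $u > 0$.
So $g$ is already regular.

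\smallskip
{\it Case 4. The class has no condition (\ref{lin}), and all closed
walks have weight zero.} Choose a bounded $\varphi(z) \in \N$ for each
vertex $z$, so that the weight of an arc from $z$ to $z'$ is
$\varphi(z') - \varphi(z)$. Consider the partial functions
\[
\hat g(x) = g(x + \varphi(g\inn)) - \varphi(g\out)
\]
from $\N$ to $\N$. Then (\ref{graph}) says that $\hat g$ and
$\hat f^{-1}$ agree almost everywhere. Fix an unknown $f_0$ and put
$h = \hat f_0$. Let $\Gamma$ and $\Gamma'$ be the connected components
of $f_0\inn$ and $f_0\out$. They are mirrors of each other, possibly
equal, and they cover the graph. Almost everywhere, $\hat g = h$ if
$g\inn \in \Gamma$, and $\hat g = h^{-1}$ if $g\inn \in \Gamma'$.

Take one permutation of $\N$ for each component, and extend it to $\Z$
by the identity. For a vertex $z$ whose component has the permutation
$\pi$, put $\pi_z = t^{\varphi(z)} \pi t^{-\varphi(z)}$. We require each
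$\pi_z$ to fix the elements of $B$, the numbers below $c$, the arguments
of the frozen cells, and those of their values that are indices. For
this it is enough that the chosen permutations fix a certain small set
$Z$ pointwise.

Replace each $g$ by $g' = \pi_{g\out}^{-1}\, g\, \pi_{g\inn}$, keeping
the values that are not indices. The frozen cells are unchanged. For a
condition (\ref{quad}), we have $\pi_{g\inn} t^b = t^b \pi_{f\out}$ and
$\pi_{g\out} t^d = t^d \pi_{f\inn}$. If $x \notin B$, then
$x' = \pi_{f\inn}(x) \notin B$, so $f'(x) \geq c$ and
\[
g'(f'(x)+b) = \pi_{g\out}^{-1}\bigl(g(f(x')+b)\bigr)
= \pi_{g\out}^{-1}(x'+d) = x+d.
\]
Thus every such choice gives a solution. It remains to make the new $h$
and its inverse regular.
\begin{itemize}
\item Suppose $\Gamma \neq \Gamma'$. Enlarge $Z$, keeping it small, so
that $h$ is defined and injective on $\N \setminus Z$. Take the identity
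for $\Gamma'$. For $\Gamma$, take the permutation $\pi$ of
$\N \setminus Z$ that makes $h\pi$ increasing there. An increasing
bijection between sets with small complements is regular, with
$u = v = 1$, and so is its inverse.
\item Suppose $\Gamma = \Gamma'$. Then $h = h^{-1}$ almost everywhere.
Enlarge $Z$, keeping it small, so that $h$ is an involution of
$\N \setminus Z$. Choose $\pi$ so that each $2$-cycle of
$\pi^{-1} h \pi$ consists of consecutive elements of $\N \setminus Z$.
If there are finitely many fixed points, or finitely many $2$-cycles,
place these first. Otherwise let fixed points and $2$-cycles alternate.
The result is regular, with $u = v = 6$.
\end{itemize}
Regularity is preserved by bounded translations and by changes on a
small set. So all the functions $g'$ are regular.
\end{proof}

\begin{proposition}\label{two}
One can decide whether a matching problem of degree at most two has a
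solution. If it has one, it has one whose terms have bounded size and
which is definable in Presburger arithmetic.
\end{proposition}

\begin{proof}
Code a term of size at most $m$ by a tuple of integers giving its shape
and its indices. A regular substitution $S$ is determined by $u$, $v$
and its values on a small set of {\it starting points}. These are the
$x$ such that $x < u$, or such that $S(x) = S(x-u)+v$ is not a true
equality between indices. At any other $x$, its value is
$S(x_0) + v(x-x_0)/u$, where $x_0$ is the greatest starting point below
$x$ that is congruent to $x$ modulo $u$.

From $\mathcal{P}$ we can compute a finite list of the possibilities for
$u$, $v$ and the number of starting points of each unknown. Fix one of
them. Take as parameters the starting points, the codes of their values
and the codes of the values of the term unknowns. The relation
$S(x) = M$ is a Presburger formula in $x$, the code of $M$ and these
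parameters. So is the statement that the parameters define an
assignment.

By induction on expressions, the relations ``$a$ has value $M$'' and
``$s(x) = M$'', for $M$ of size at most $m$, are also Presburger
formulas. Indeed, as in Proposition \ref{cells}, only terms of size at
most $m$ take part in the evaluation, and at most $m+1$ of them at each
step. Once their shapes are fixed, instantiation only compares indices
with constants and adds constants to them or subtracts constants from
them.

The existence of a solution as in Proposition \ref{regular} is therefore
a sentence of Presburger arithmetic, which is decidable
\cite{Presburger}.
\end{proof}

\begin{theorem}\label{main}
Consider matching problems, with ground right-hand sides, in the de
Bruijn algebra.
\begin{enumerate}
\item For problems of degree at most two, solvability is decidable, and
a solvable problem has a computable solution.
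\item For problems of degree three, solvability is
$\Sigma^1_1$-complete. This holds even if the problems contain only
substitution unknowns, $\id$, $\up$ and $\circ$.
\item There are a fixed shift problem $\mathcal{P}_0$, with one unknown
$S$ and four equations of substitution sort, and a fixed index $i_0$,
such that the set of $j$ for which
$\mathcal{P}_0 \cup \{i_0[S] = j\}$ is solvable is
$\Sigma^1_1$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is Proposition \ref{two}. An assignment can be coded by
a function from $\N$ to $\N$, and being a solution is a $\Pi^0_1$
property of this function. So solvability is $\Sigma^1_1$. Hardness
follows from Propositions \ref{chains}, \ref{three} and \ref{one}.
\end{proof}

\begin{corollary}\label{cor}
In the de Bruijn algebra, unification is $\Sigma^1_1$-complete, and the
validity of conditional equations is $\Pi^1_1$-complete. In each of the
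two hard classes of Theorem \ref{main}, the existence of a computable
solution is $\Sigma^0_3$-complete, and some solvable problem has no
hyperarithmetical solution.
\end{corollary}

\begin{proof}
The upper bounds follow from the coding just used. A problem
$\mathcal{P}$ is unsolvable if and only if the conditional equation
$\mathcal{P} \Rightarrow 0 = 1$ is valid. The last two claims follow
from Proposition \ref{chains}, because the problems of Propositions
\ref{three} and \ref{one} represent $k$.
\end{proof}

\begin{remark}
Suppose that $\sigma$ is extended with new operations, such as
corecursive definitions of substitutions, and that its ground
expressions still denote computable, or even hyperarithmetical, objects.
By Corollary \ref{cor}, some solvable matching problem has no solution
that can be written in the extended calculus. Likewise, no recursively
enumerable proof system does for conditional equations what $\sigma$
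does for identities.

Dowek \cite{Dowek} compares unification modulo $\sigma$ with second
order unification. Over the de Bruijn algebra the same operations
express much more. Solvability of higher order unification problems is
recursively enumerable, so it reduces to matching of degree three, and
there is no computable reduction in the other direction.
\end{remark}

\begin{remark}
Our lower bounds concern solutions in the de Bruijn algebra. They do not
refute the conjecture of \cite{Dowek}, which concerns typed problems and
solutions given by expressions. For untyped problems made of term
equations, the two notions of solvability agree: by Proposition
\ref{cells}, a solution can be changed into one whose substitutions are
eventually the identity, and Remark \ref{intro} applies. In that case
Proposition \ref{two} rests on the usual size argument for second order
matching \cite{HL}. The new phenomena come from equations between
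substitutions.

We have not tried to minimize the degree of $\mathcal{P}_0$ or its
number of equations. We do not know whether solvability is decidable for
shift problems with one unknown and only one equation of substitution
sort, that is, for a single functional equation
\[
f(\cdots f(f(n+a_1)+a_2) \cdots + a_\ell) = n+k
\]
over $\N$, with finitely many prescribed values of $f$.
\end{remark}

\end{document}
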